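\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Client Heterogeneity:\\ Tight Bit Complexity of Convex and Non-Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated optimizers are designed to limit the communication caused by client heterogeneity.
Their optimality is usually known only for a single update, or within a restricted class of algorithms.
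We determine, up to logarithmic factors, how many bits \emph{any} interactive randomized protocol must upload in high dimension.
Suppose that $M$ clients hold objectives on $\R^d$ whose Hessians are all within $\delta$ of the average, and that $\delta$ is large enough to require several rounds.
The answer is $dM^{3/4}\sqrt{\delta/\mu}\log(1/\epsilon)$ if the average objective is $\mu$-strongly convex, $dM^{3/4}\sqrt{\delta D^2/\epsilon}$ if it is convex with a minimizer of norm at most $D$, and $d\sqrt M\delta\Delta/\epsilon^2$ if it is non-convex with initial gap $\Delta$.
The lower bounds allow unlimited computation, arbitrary messages, free broadcasts and adaptive client selection.
The dimension they require grows only polylogarithmically with $M$, so they cover the cross-device regime.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server minimizes the average of objectives that stay on the clients, and the main cost is what the clients upload.
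FedAvg~\cite{fedavg} slows down when these objectives differ.
Remedies include control variates~\cite{scaffold}, compression~\cite{marina}, and adaptive server rules such as FedOpt~\cite{fedopt} and FedExP~\cite{fedexp}.
Takakura, Liew and Hasegawa~\cite{feddua} combined the last two into FedDuA.
They proved that its server step is minimax optimal, for one round and for given local updates, and they left non-convex objectives and partial participation open.

Optimality of a whole training run is harder to establish.
The standard lower bounds assume that every new point lies in a span of earlier vectors, or respects their zero pattern~\cite{as15,svrs,he23,wang26}.
This is a real restriction, because a client may send any encoding of its data.
Arjevani and Shamir~\cite{as15} asked for multi-round bounds without it.
Korhonen and Alistarh~\cite{ka21} proved an unconditional bound of roughly one vector per client, and noted that the dependence on conditioning needs new ideas.
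This leads to the following question:
\textit{How much communication does client heterogeneity force, whatever the clients and the server do?}

We show that one rule answers this question for strongly convex, convex and non-convex objectives.
Let $\delta$ bound the Hessian dissimilarity of every client.
Take the iteration complexity of the optimal gradient method for the class, with the smoothness constant replaced by $\delta/\sqrt M$.
The number of bits is $Md$ times this quantity.
Table~\ref{tab:main} lists the results.

\paragraph{Main contributions}
\begin{itemize}
\item We prove unconditional lower bounds for strongly convex and convex averages. They hold for quadratics and include the factor $\log(1/\epsilon)$.
\item We prove the unconditional lower bound $\Omega(d\sqrt M\delta\Delta/\epsilon^2)$ for finding a stationary point. It needs a dimension that is only nearly linear in $\delta\Delta/(\sqrt M\epsilon^2)$.
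\item We check that finite-precision versions of known variance-reduced methods match all three bounds up to logarithms. We also obtain round lower bounds for every participation scheme.
\end{itemize}

\begin{table}[t]
\centering
\caption{Uploaded bits, up to logarithmic factors, in the ranges of Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}. The earlier bounds count vectors or oracle calls for span-type algorithms, and assume similarity or smoothness only on average.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Average objective & Bits & Restricted lower bound & Any protocol\\
\midrule
Strongly convex & $dM^{3/4}\sqrt{\delta/\mu}\,\log(1/\epsilon)$ & \cite{zg19,svrs} & Theorem~\ref{thm:convex}\\
Convex & $dM^{3/4}\sqrt{\delta D^2/\epsilon}$ & \cite{zg19} & Theorem~\ref{thm:convex}\\
Non-convex & $d\sqrt M\,\delta\Delta/\epsilon^2$ & \cite{spider,zg19} & Theorem~\ref{thm:nonconvex}\\
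\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Work}
\paragraph{Similarity and Compression}
The rates in Table~\ref{tab:main} are known as counts of vectors.
The exponent $3/4$ appears in Katyusha~X~\cite{katx} and, under similarity, in AccSVRS~\cite{svrs}.
The non-convex rate appears, in terms of smoothness, in SPIDER~\cite{spider} and MARINA~\cite{marina}.
He, Huang and Yuan~\cite{he23} give tight bounds for linear-spanning methods with unbiased compressors.
Wang~\cite{wang26} treats Hessian similarity with capped participation for zero-respecting algorithms, and does not cover unrestricted messages.

\paragraph{Unconditional Bounds}
Tsitsiklis and Luo~\cite{tl87} began the study of bit complexity in optimization.
Later work covers one-round protocols~\cite{as15}, mean estimation~\cite{bgmnw,ka21}, and regression and linear programming~\cite{vww,ghadiri}.
These results do not give the dependence on heterogeneity in Table~\ref{tab:main}.

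\paragraph{Proof Techniques}
Entropy power inequalities were applied to distributed Gaussian sources by Oohama~\cite{oohama}, and reverse hypercontractivity to converses by Liu, van Handel and Verd\'u~\cite{lvv}.
Simchowitz~\cite{simchowitz} used Wigner matrices for query lower bounds.
Revealing a little information to regularize a posterior is the idea behind pinning~\cite{montanari,rt12} and the clean protocols of~\cite{gstw}.
Our non-convex proof draws on the chain functions of~\cite{carmon}, the hide-and-seek problem of~\cite{shamir14}, and direct sums for information cost~\cite{bjks}.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $P_V$ for the projection onto $V$.
The standard Gaussian measure and its density are both denoted by $\gamma$.
Mutual information $I$ is in nats.
The letters $c$ and $C$ denote small and large absolute constants that may change between uses.

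\section{Problem Formulations and Preliminaries}
Client $i$ holds $F_i:\R^d\to\R$, and the goal is to minimize $F=\frac1M\sum_{i=1}^MF_i$.

\begin{assumption}[Uniform similarity]\label{ass}
For every $i$, the map $\nabla F_i-\nabla F$ is $\delta$-Lipschitz.
In addition, $\nabla F_i$ is $L$-Lipschitz for some $L\ge\delta$, and $\norm{\nabla F_i(0)}\le G$.
\end{assumption}

The constants $L$ and $G$ will enter only logarithms.
As in~\cite{katx,svrs}, convexity is imposed on the average and not on the clients.
Put $\bar\delta=\delta/\sqrt M$.
We consider three tasks, each with an output $\hat w$ and a parameter $T_*$.

\paragraph{Strongly convex (SC)}
$F$ is $\mu$-strongly convex and its minimizer satisfies $\norm{w^*}\le D$.
We require $\E\norm{\hat w-w^*}^2\le\epsilon^2D^2$, and set $T_*=\sqrt{\bar\delta/\mu}$.

\paragraph{Convex (C)}
$F$ is convex with a minimizer of norm at most $D$.
We require $\E F(\hat w)-\min F\le\epsilon$, and set $T_*=\sqrt{\bar\delta D^2/\epsilon}$.

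\paragraph{Non-convex (NC)}
$F(0)-\inf F\le\Delta$.
We require $\E\norm{\nabla F(\hat w)}^2\le\epsilon^2$, and set $T_*=\bar\delta\Delta/\epsilon^2$.

\section{Generalized Formulation and Matching Method}
\paragraph{Protocol formulation}
All parties share randomness and have unlimited computation and memory.
The server knows $F_1$ and can broadcast anything for free.
At each step it selects a client, which uploads one bit that may depend on its whole objective and on the history.
After at most $B$ uploads, the server returns $\hat w$.
A protocol \emph{solves} a task if it meets the requirement on every instance satisfying Assumption~\ref{ass}.
This model contains FedAvg, FedDuA, SCAFFOLD and their compressed variants, run at finite precision.

In our hard instances $F_1$ is fixed in advance.
Once the randomness is fixed, a protocol is therefore a binary tree, which we pad to depth $B$.
The inputs that reach a node form a product set.
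In particular, independent inputs stay independent given the transcript $\Pi$.
This limits what $\Pi$ can reveal about their sum.

\begin{theorem}[Information about the Aggregate]\label{thm:info}
Let the clients of a deterministic $B$-bit protocol have independent inputs.
Suppose that $m$ of the inputs are standard Gaussian vectors $Z_1,\dots,Z_m\in\R^n$, where $n\ge2$.
Let $\bar Z=m^{-1/2}\sum_iZ_i$, and let $f_\Pi$ be its density given $\Pi$.
Then, for all $u>0$,
\[
\Pr\Big(\log\frac{f_\Pi(\bar Z)}{\gamma(\bar Z)}>\frac Bm+5\sqrt n\,u\Big)\le5e^{-u}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:info}.
Up to the fluctuation term, each nat about the aggregate costs $m$ uploaded bits.

\paragraph{Matching method}
The following mirror-descent scheme is a variant of~\cite{katx,svrs,spider}.
Let $h_i=F_i-F_1$, $h=F-F_1$ and $K=\lceil\sqrt M\rceil$.
An \emph{epoch} starts at $y_0=w$ and contacts every client once to obtain an estimate $g_0$ of $\nabla h(w)$.
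For $k=0,\dots,K-1$, the server computes
\begin{equation}\label{eq:step}
y_{k+1}\in\argmin_y\ F_1(y)+\ip{g_k}{y}+\delta\norm{y-y_k}^2+\tfrac\lambda2\norm{y-w}^2 .
\end{equation}
It then forms $g_{k+1}$ from $32K$ clients sampled independently and uniformly:
\begin{align*}
\text{(SC), (C):}\quad&\lambda=\delta/K,&g_{k+1}&=g_0+\mathrm{avg}_i\,[\nabla h_i(y_{k+1})-\nabla h_i(w)],\\
\text{(NC):}\quad&\lambda=0,&g_{k+1}&=g_k+\mathrm{avg}_i\,[\nabla h_i(y_{k+1})-\nabla h_i(y_k)].
\end{align*}
Clients upload their gradients or gradient differences after unbiased rounding, and the server subtracts the terms involving $F_1$.
For (SC) and (C), epochs are combined by Nesterov acceleration.

\section{Theoretical Analysis}
\subsection{Minimax Optimality}
\begin{theorem}[Convex Lower Bounds]\label{thm:convex}
Let $M\ge3$, $G\ge\delta D$ and $T_*\ge C$.
\begin{enumerate}
\item If $\epsilon\le c$ and $d\ge(T_*\epsilon^{-1}\log M)^C$, every protocol that solves (SC) has
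\[
B\ge c\,MdT_*\log(1/\epsilon)=c\,dM^{3/4}\sqrt{\delta/\mu}\,\log(1/\epsilon).
\]
\item If $d\ge(T_*\log M)^C$, every protocol that solves (C) has $B\ge c\,MdT_*=c\,dM^{3/4}\sqrt{\delta D^2/\epsilon}$.
\end{enumerate}
Both statements hold even if all $F_i$ are quadratic.
\end{theorem}
The proof is in Appendix~\ref{app:convex}.
The average Hessian is a shifted sum of two Gaussian matrices, each spread over half of the clients.
The central identity~\eqref{eq:identity} concerns a regularized state of any protocol.
It says that either matrix alone explains only an $O(1/T_*)$ fraction of the remaining error.
We deduce that $cd$ more nats remove only such a fraction.
Theorem~\ref{thm:info} then converts nats into bits.

\begin{theorem}[Non-Convex Lower Bound]\label{thm:nonconvex}
Let $M\ge C$, $G\ge C\sqrt M\epsilon$, $T_*\ge C$ and $d\ge CT_*\log(Md)$.
Every protocol that solves (NC) has
\[
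B\ge c\,MdT_*=c\,d\sqrt M\,\delta\Delta/\epsilon^2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:nonconvex}.
A stationary point can be described with about $d$ numbers, so counting possible outputs cannot give this bound.
We build an objective whose stationary points contain $\Theta(T_*)$ short keys.
Each key is hidden at an address of $\Theta(d)$ bits, and all addresses share the same coordinates.
Reading one address costs $\Omega(Md)$ bits.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:upper}
For all parameter values, each of the three tasks is solved by a protocol with $B=\tilde O(Md(1+T_*))$.
Here $\tilde O$ hides logarithms of $d,M,L,G,\delta,\mu,D,\Delta,\epsilon$ and their inverses.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.
Under the conditions of Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}, the bit complexity is therefore $\tilde\Theta(MdT_*)$.

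\subsubsection{Limits of Adaptivity}
Dividing by the number of bits per round gives the following.
\begin{corollary}
Assume the conditions of Theorem~\ref{thm:convex} or~\ref{thm:nonconvex}.
Suppose that in each round at most $s$ adaptively chosen clients upload at most $pd$ bits each.
Then $\Omega(MT_*/(sp))$ rounds are necessary, with an extra factor $\log(1/\epsilon)$ for (SC).
\end{corollary}
Thus no step-size rule, preconditioner, local solver or compressor improves the worst-case upload cost of~\eqref{eq:step} by more than logarithms.
The hard instances have $L=\delta$.
Hence the same bounds hold, with $L$ in place of $\delta$, when one assumes only that every client is $L$-smooth.

\section{Conclusion}
We determined the upload cost of client heterogeneity for three standard classes of objectives, without restricting the algorithm.
In each class it equals, up to logarithms, the cost of an optimal gradient method with full participation at smoothness $\delta/\sqrt M$.
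Low dimensions and anisotropic notions of similarity are natural next cases.

\appendix
\bigskip\noindent
Symbols introduced in an appendix are local to it.

\section{Proof for Theorem~\ref{thm:info}}\label{app:info}
Let $h_r(f)=\frac1{1-r}\log\int f^r$.
We use the R\'enyi form of the sharp Young inequality~\cite{dct}, iterated over $m$ summands.
If independent vectors have densities $f_i$, their sum divided by $\sqrt m$ has density $f$, and $1-\frac1p=\frac1m(1-\frac1r)$ with $r>1$, then
\begin{equation}\label{eq:young}
h_r(f)-h_r(\gamma)\ge\frac1m\sum_i\big(h_p(f_i)-h_p(\gamma)\big).
\end{equation}
Take $r=1+t$ with $t=n^{-1/2}$.
Then $\kappa:=t/(m(p-1))=1+t-t/m$ lies in $[1,2]$.

Given $\Pi=\pi$, we have $f_i=\gamma\mathbf 1_{S_i}/\gamma(S_i)$ for sets with $\prod_i\gamma(S_i)\ge\Pr(\pi)$.
Let $w_1\propto\gamma(\bar Z)^t$ and $w_2\propto\prod_i\gamma(Z_i)^{p-1}$, both normalized to mean one.
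Let $\iota$ be the logarithm in the statement.
Then~\eqref{eq:young} gives
\[
\log\E[e^{t\iota}w_1\mid\pi]\le\frac tm\log\frac1{\Pr(\pi)}+\kappa\log\E[w_2\mid\pi].
\]
By Markov's inequality, each of the bounds
\[
\Pr(\Pi)\ge e^{-B-u},\qquad\E[w_2\mid\Pi]\le e^u,\qquad e^{t\iota}w_1\le e^u\E[e^{t\iota}w_1\mid\Pi]
\]
fails with probability at most $e^{-u}$.
Since $\E w_1^{-1}=(1-t^2)^{-n/2}\le2$, the bound $w_1\ge e^{-u}$ fails with probability at most $2e^{-u}$.
If all four hold, then $t\iota\le t(B+u)/m+4u$, which implies the claim. \qed

\section{Proof for Theorem~\ref{thm:convex}}\label{app:convex}
Part 2 follows from Part 1.
Indeed, let $\epsilon_0$ be a constant accuracy allowed in Part 1, and take $\mu=2\epsilon/(\epsilon_0D)^2$.
A protocol for (C) then solves (SC) with accuracy $\epsilon_0$.
For Part 1, rescale so that $D=1$.

\subsection{The Instance}
Put $T=\lfloor T_*/5\rfloor$, $g=1-1/T$ and $a=g+1/g\ge2+T^{-2}$.
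Let $\mathsf{GOE}$ be the centered Gaussian law on symmetric $d\times d$ matrices with $\mathrm{Var}\tr(XS)=\norm S_F^2/d$ for symmetric $S$.
It satisfies
\begin{equation}\label{eq:goe}
\E[XSX]=\frac{(\tr S)I+S}{2d}.
\end{equation}
Choose two disjoint groups of $m=\lfloor(M-1)/2\rfloor$ clients, excluding client 1.
Their members have independent $X_i\sim\mathsf{GOE}$, and $X_i=0$ for the other clients.
Fix a unit vector $b$, and let
\[
F_i(w)=\frac{\bar\delta}{12}\Big(\frac12w^\top\Big(aI-\frac M{\sqrt m}X_i\Big)w-\frac{\ip bw}{\sqrt T}\Big).
\]
Let $A_1,A_2$ be the two group sums divided by $\sqrt m$.
Write $A=(A_1,A_2)$, $H=A_1+A_2$ and $K=aI-H$, so that $\nabla^2F=\bar\delta K/12$.

Set $\Lambda=\lceil T\epsilon^{-1}\log M\rceil$.
By hypothesis, $d$ is at least a sufficiently large fixed power of $\Lambda$.
The following \emph{good event} has probability at least $1-e^{-\sqrt d}$:
\[
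\norm{X_i},\norm{A_1},\norm{A_2}\le2,\quad\norm H\le2+\frac1{2T^2},\quad\Big|\frac{\tr K^{-1}}d-g\Big|\le d^{-1/5},\quad\frac T3\le\norm{K^{-1}b}^2\le T .
\]
The norm bounds are standard~\cite{ds}.
For the other two, let $\phi(t)=1/\max\{a-t,1/(2T^2)\}$.
Under the semicircle law on $[-2,2]$, the functions $\phi$ and $\phi^2$ have means $g$ and $g^2/(1-g^2)\in[0.4T,0.5T]$.
The expected spectral distribution of $H$ is within Kolmogorov distance $O(d^{-1/4})$ of this law~\cite{bai}.
Rotation invariance and Gaussian concentration now give the two bounds.

On the good event, $\norm{\nabla^2F_i}\le\delta/2$, the objective $F$ is $\mu$-strongly convex, and $w^*=K^{-1}b/\sqrt T$ has norm at most one.
So the instance is valid.

Let $x=x(A_1,A_2)$ be the projection of $\phi(H)b$ onto the ball of radius $\sqrt T$.
It equals $K^{-1}b$ on the good event, and it is $4T^4$-Lipschitz in $H$ for the Frobenius norm.
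Project $\hat w$ onto the unit ball and fix the best random seed.
This gives a deterministic protocol with
\begin{equation}\label{eq:final}
\E\norm{\sqrt T\hat w-x}^2\le2T\epsilon^2 .
\end{equation}

Below, $u\approx v$ means $|u-v|=O(\Lambda^{-6})$.
This tolerance absorbs all contributions from outside the good event.
We set
\[
\eta=\Lambda^{-20},\qquad Q=\Lambda^{60},\qquad\vartheta=\Lambda^{-60},\qquad N=\lceil c_1T\log(1/\epsilon)\rceil\le\Lambda ,
\]
where $c_1$ is a small constant chosen at the end.
We assume $B\le c_2MNd$ for a small constant $c_2$, and derive a contradiction.

We also use the following consequence of Gaussian concentration and the entropy inequality.
If $X\sim\mathsf{GOE}$ and $f$ is a vector-valued $\ell$-Lipschitz map, then for any random variable $Y$,
\begin{equation}\label{eq:transport}
\E\norm{\E[f(X)\mid Y]-\E f(X)}^2\le2\ell^2I(X;Y)/d .
\end{equation}

\subsection{Windows and Stable States}
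Let $\Pi_\tau$ be the first $\tau$ bits, and let $\iota_\tau=\log\frac{\Pr(\Pi_\tau\mid A)}{\Pr(\Pi_\tau)}$.
Let $\tau_j$ be the first time at which $\iota_\tau\ge jd/400$, or $B$ if there is no such time.
Since $A_1$ and $A_2$ are independent given $\Pi$, the variable $\iota_B$ is a sum of two terms covered by Theorem~\ref{thm:info}.
Moreover, $e^{-\iota_\tau}$ is a supermartingale given $A$.
Therefore $I(A;\Pi)\le\Lambda d$ and
\begin{equation}\label{eq:finish}
\Pr(\tau_N<B)\le\Pr(\iota_B\ge Nd/800)+e^{-Nd/800}\le Ce^{-cN}.
\end{equation}

For the analysis, we add extra messages that the protocol ignores.
A \emph{state} $\cF$ is the information made public so far.
A \emph{message} $h$ is generated from $(A,\cF)$ and fresh randomness, and its \emph{cost} is $I(A;h\mid\cF)$.
It is \emph{one-sided} if it is generated from $(A_1,\cF)$ or from $(A_2,\cF)$.
By the chain rule, a message increases $I(A_1;A_2\mid\cF)$ by at most its cost, and a one-sided message does not increase it.
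The bits of the protocol are one-sided, by the product structure of the tree.

For a state $\cF$, define
\[
\hat x=\E[x\mid\cF],\qquad x_k=\E[x\mid A_k,\cF],\qquad e=x-\hat x,\qquad e_k=x_k-\hat x\qquad(k=1,2).
\]
Let $U\sim\mathsf{GOE}$ be independent of everything else, let $\eta'=\sqrt{1-\eta^2}$, and put
\[
\tilde A_k=\eta'A_k+\eta U,\qquad W_k=\eta A_k-\eta'U,\qquad\hat W_k=\E[W_k\mid\tilde A_k,\cF].
\]
For each $k$, the matrices $\tilde A_k$, $W_k$ and $A_{3-k}$ are independent with law $\mathsf{GOE}$.
Consider the potential
\[
\Psi(\cF)=\E\norm{\hat x}^2+\sum_{k=1,2}\big(\E\norm{x_k}^2+\E\norm{\hat W_k}_F^2\big).
\]
When the state is refined, each term grows by the mean squared change in its conditional expectation.
Call a message \emph{cheap} if its cost is at most $Q/\vartheta$, or if it is one-sided with cost at most $\sqrt d$.
Call a state \emph{stable} if no cheap message increases $\Psi$ by more than $\vartheta$.

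\begin{lemma}\label{lem:states}
There are increasing stable states $\cF_0,\dots,\cF_N$, with $\cF_0$ trivial and $\cF_j$ containing $\Pi_{\tau_j}$, such that
\[
I(A;\cF_j)\le2\Lambda d,\qquad I(A_1;A_2\mid\cF_j)\le\sqrt d/3 .
\]
The extra messages have total cost at most $d^{2/3}$.
\end{lemma}
\begin{proof}
The trivial state is stable by~\eqref{eq:transport}.
Run the protocol, and announce after each bit which of the times $\tau_j$ have been reached.
These announcements have total entropy at most $N\log(B+1)$.
At each $\tau_j$, append cheap messages that increase $\Psi$ by more than $\vartheta$, for as long as one exists.

While $I(A;\cF)\le2\Lambda d$, inequality~\eqref{eq:transport} gives $\E\norm{\hat W_k}_F^2\le4\Lambda$, and hence $\Psi\le11\Lambda$.
The first $11\Lambda/\vartheta+1$ appended messages cost less than $d^{2/3}$ in total, so the information bound persists through them.
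Thus at most $11\Lambda/\vartheta$ messages are ever appended.
Finally, $I(A_1;A_2\mid\cF_j)\le N\log(B+1)+11\Lambda Q/\vartheta^2\le\sqrt d/3$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\cF$ be one of these states.
Let $V$ be a subspace of dimension at most $Q$, determined by $(A_2,\cF)$ and an independent seed.
Let $A_1'$ be a conditionally independent copy of $A_1$ given $(A_2,\cF)$.
Then
\[
\E\norm{P_V(x-x_2)}^2\le2\vartheta,\qquad\E\norm{P_Ve_1}^2\le2\vartheta,\qquad\E\norm{\E[W_2\mid A_1,A_1',\tilde A_2,\cF]-\hat W_2}_F^2\le\vartheta .
\]
The same holds with the indices $1$ and $2$ exchanged.
\end{lemma}
\begin{proof}
For the first bound, publish the seed and the coordinates of $P_Vx$ in a basis of $V$, rounded to Euclidean error $\sqrt\vartheta$.
This costs at most $Q\log(3\sqrt{T/\vartheta})\le Q/\vartheta$.
Afterwards $\E\norm{P_V(x-x_2)}^2\le\vartheta$.
By stability, this quantity has dropped by at most $\vartheta$.

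For the second bound, sample $A_2'$ from the law of $A_2$ given $(A_1,\cF)$, and let $V'$ be the corresponding subspace.
Publish $A_2'$, the seed, and the rounded vector $P_{V'}x_1$.
This message is one-sided, with cost at most $\sqrt d/3+Q/\vartheta$.
The new $\hat x$ is the conditional mean of $x_1$, so the same argument gives $\E\norm{P_{V'}e_1}^2\le2\vartheta$.
The pairs $(V',e_1)$ and $(V,e_1)$ have the same law.

For the third bound, publish two conditionally independent copies of $A_1$ given $(A_2,\cF)$.
This message is one-sided, with cost at most $2\sqrt d/3$.
It increases $\E\norm{\hat W_2}_F^2$ by exactly the stated quantity.
\end{proof}

\subsection{Neither Group Explains Much of the Error}
\begin{lemma}\label{lem:static}
In each state $\cF_j$, the error $\cE=\E\norm e^2$ satisfies
\begin{equation}\label{eq:identity}
(a-3g/2)\,\big(\E\norm{e_1}^2+\E\norm{e_2}^2\big)\approx(a-2g)\,\cE .
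\end{equation}
Moreover, $\E\norm{e_1}^2+\E\norm{e_2}^2+\E\ip e{Ke}\le C\cE/T+O(\Lambda^{-6})$.
\end{lemma}
\begin{proof}
Let $\rho_k=x-x_k$.
We first show that
\begin{equation}\label{eq:parts}
\E\ip{e_1}{A_2x}\approx\frac g2\,\E\norm{e_1}^2,\qquad\E\ip{\rho_2}{A_2\rho_2}\approx g\,\E\norm{\rho_2}^2 .
\end{equation}
Let $\tilde x=x(A_1,\tilde A_2)$.
Outside an event of exponentially small probability, the resolvent identity gives
\[
\tilde x=x+\eta K^{-1}Ux+O(\eta^2T^5),\qquad\norm{\tilde x-x}=O(\eta T^{5/2}).
\]
Let $V$ be spanned by the $Q$ eigenvectors of $\hat W_2$ whose eigenvalues are largest in absolute value.
Lemma~\ref{lem:stable} applies to $V$, with seed $U$.
Also, $\norm{\hat W_2(I-P_V)}\le\norm{\hat W_2}_F/\sqrt Q$ and $\E\norm{\hat W_2}_F^2\le4\Lambda$.
We split $\eta A_2=W_2+\eta'U$.

\emph{First relation.}
Averaging over $U$ with~\eqref{eq:goe}, and using $\E\ip{e_1}x=\E\norm{e_1}^2$, we get
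\[
\E\ip{e_1}{U\tilde x}=\frac{\eta g}2\,\E\norm{e_1}^2+O(\eta^2T^6).
\]
Both $e_1$ and $\tilde x$ are functions of $(A_1,\tilde A_2,\cF)$.
The third and second bounds of Lemma~\ref{lem:stable} therefore give
\[
\E\ip{e_1}{W_2\tilde x}=\E\ip{e_1}{\hat W_2\tilde x}+O(T\sqrt\vartheta)=O\big(T\sqrt\Lambda\,(\sqrt\vartheta+Q^{-1/2})\big).
\]
Combine the two displays, divide by $\eta$, and replace $\tilde x$ by $x$.

\emph{Second relation.}
Let $y=x(A_1,A_2)-x(A_1',A_2)$, and define $\tilde y$ in the same way with $\tilde A_2$.
Given $(A_2,\cF)$, the vector $y$ is the difference of two independent copies of $\rho_2$.
So it suffices to prove the relation for $y$.
Expanding both occurrences of $\tilde y$ and averaging over $U$ gives
\[
\E\ip{\tilde y}{U\tilde y}=\eta g\,\E\norm y^2+O(\eta^2T^6).
\]
We have $\norm{P_V\tilde y}^2\le2\norm{P_Vy}^2+2\norm{\tilde y-y}^2$.
The third and first bounds of Lemma~\ref{lem:stable} then give
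\[
\E\ip{\tilde y}{W_2\tilde y}=O\big(T\sqrt\Lambda\,(\sqrt\vartheta+Q^{-1/2})+\eta^2T^5\sqrt\Lambda\big).
\]
Combining these as before proves~\eqref{eq:parts}.
By symmetry, it also holds with the indices exchanged.

Now write $p_k=\E\norm{e_k}^2$.
Since $\E\ip{e_2}{Kx}\approx\E\ip{e_2}b=0$, the first relation, with indices exchanged, gives $\E\ip{e_2}{A_2x}\approx(a-g/2)p_2$.
The second relation gives $\E\ip{\rho_2}{A_2x}\approx g(\cE-p_2)$.
Adding the two, and doing the same for the other group, we obtain
\[
\E\ip e{A_kx}\approx g\cE+(a-3g/2)p_k\qquad(k=1,2).
\]
Substituting into $\E\ip e{Kx}\approx0$ proves~\eqref{eq:identity}.

We have $a-2g\le3/T$ and $a-3g/2\ge1/2$, which bounds $p_1+p_2$.
Finally,
\[
\E\ip e{Ke}\approx(a-2g)\cE+\sum_k\E\ip{e_k}{(gI-A_k)e_k}\le3\cE/T+3(p_1+p_2)+O(\Lambda^{-6}).\qedhere
\]
\end{proof}

\subsection{One Window Makes Little Progress}
Write $\cF=\cF_j$ and $\cF'=\cF_{j+1}$.
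In this subsection, a prime marks a quantity defined from $\cF'$.
Let $z=\hat x'-\hat x$, so that $\cE-\cE'=\E\norm z^2$.

\begin{lemma}\label{lem:fresh}
For each $k$, there is a subspace $V_k$ of dimension at most $Q$, determined by $(A_k,\cF)$ and an independent seed, such that $z_\perp=(I-P_{V_k})z$ satisfies
\[
\Pr\big(\ip{z_\perp}{A_kz_\perp}>\norm{z_\perp}^2/4\big)=O(\Lambda/Q).
\]
\end{lemma}
\begin{proof}
Write $\cF'=(\cF,\omega)$, where $\omega$ consists of the new protocol bits $\pi$ and the new extra messages $h$.
Define
\[
R(\pi,dh\mid\cF)=\frac{\Pr(\text{the protocol continues with }\pi\mid\text{its prefix in }\cF)}{B+1}\,\Pr(dh\mid\cF,\pi).
\]
This kernel has mass at most one, since $\pi$ has at most $B+1$ possible lengths.

The log-density of $\omega$ given $(A,\cF)$, relative to $R$, is at most the sum of four terms.
They are $d/400$, the last increment of $\iota$, $\log(B+1)$, and the conditional information density of $h$.
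Some increment of $\iota$ exceeds $d/400$ with probability at most $2Be^{-d/400}$.
The last term exceeds $d/400$ with probability $O(d^{-1/3})$, by Lemma~\ref{lem:states} and Markov's inequality.
Call a run \emph{regular} if the log-density is at most $d/100$.
Then irregular runs have probability $O(d^{-1/3})$, and
\[
\Pr(\omega\in\cdot\,,\ \text{regular}\mid A_k,\cF)\le e^{d/100}R(\cdot\mid\cF).
\]

Draw $Q^2$ independent runs given $(A_k,\cF)$, and process them in order, starting from $V=\{0\}$.
\emph{Keep} a run if it is regular and its vector $z$ violates the desired bound for the current $V$.
In that case, add $z$ to $V$.

Since $I(A_k;\cF)\le2\Lambda d$, the density of $(A_k,\cF)$ relative to the product of its marginals is at most $e^{Qd/100}$, except with probability $O(\Lambda/Q)$.
Suppose that $Q$ runs are kept.
By Gram--Schmidt, $\cF$ and these runs determine orthonormal vectors $u_1,\dots,u_Q$ with $\ip{u_l}{A_ku_l}>1/4$ for all $l$.
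For fixed orthonormal vectors, these forms are independent $\mathcal N(0,1/d)$ variables under $\mathsf{GOE}$.
A change of measure and a union bound over the kept indices give
\[
\Pr(Q\text{ runs are kept})\le O(\Lambda/Q)+Q^{2Q}e^{Qd/50}e^{-Qd/32}=O(\Lambda/Q).
\]
Hence a uniformly chosen run is kept with probability $O(\Lambda/Q)$.
Let $V_k$ be the subspace just before that run, truncated to its first $Q$ vectors.
The true run has the same joint law with $(A_k,\cF,V_k)$ as the chosen one.
\end{proof}

When $\norm{A_k}\le2$ and the bound of Lemma~\ref{lem:fresh} holds,
\[
\ip z{A_kz}\le\tfrac14\norm{z_\perp}^2+4\norm{z_\perp}\norm{P_{V_k}z}+2\norm{P_{V_k}z}^2\le\tfrac12\norm z^2+18\norm{P_{V_k}z}^2 .
\]
Since $a\ge2$, it follows that
\[
\E\norm z^2\le\E\ip z{Kz}+18\sum_k\E\norm{P_{V_k}z}^2+O(\Lambda^{-6}).
\]
We bound both terms on the right.
First, $z=e-e'$, so $\ip z{Kz}\le2\ip e{Ke}+2\ip{e'}{Ke'}$ on the good event.
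Second, $z=(x_k'-x_k)+e_k-e_k'$.
Jensen's inequality and Lemma~\ref{lem:stable} give
\[
\E\norm{P_{V_k}(x_k'-x_k)}^2\le\E\norm{P_{V_k}(x-x_k)}^2\le2\vartheta .
\]
Lemma~\ref{lem:static}, applied to both states, bounds all remaining terms.
Writing $\cE_j$ for the error in state $\cF_j$, we obtain
\[
\cE_{j+1}\ge(1-C/T)\,\cE_j-O(\Lambda^{-6}).
\]

By symmetry, $\E x$ is parallel to $b$, and its norm is $g+o(1)$.
Hence $\cE_0\ge T/4$.
For small enough $c_1$, the recursion yields $\cE_N\ge T\epsilon/10$.
On the other hand, \eqref{eq:final} and~\eqref{eq:finish} give
\[
\cE_N\le2T\epsilon^2+CTe^{-cN}\le CT\epsilon^2
\]
once $T$ exceeds a constant.
These bounds contradict each other for small $\epsilon$.
Thus $B>c_2MNd$. \qed

\section{Proof for Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}
Let $T=\lfloor cT_*\rfloor$, $n=\lfloor d/2\rfloor$ and $n'=\lceil C\log(Md)\rceil$.
The variables are $y\in\R^n$ and $(z_t,s_t)\in\R^{n'}\times\R$ for $t=1,\dots,T$.
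They fit in $\R^d$ by hypothesis.
We may assume $B\le Md^2$.

\subsection{The Instance}
Choose sets $\mathcal U\subset\R^n$ and $\mathcal K\subset\R^{n'}$ of unit vectors with pairwise distances at least one, of sizes $\lceil e^{n/8}\rceil$ and $\lceil e^{n'/8}\rceil$.
They exist by greedy packing.
We use three smooth maps, whose first two derivatives are bounded independently of the dimension.
\begin{itemize}
\item The function $\psi$ is radial and non-increasing. It equals $1$ for $\norm v\le1/8$ and $0$ for $\norm v\ge1/4$. Also, $\norm{\nabla\psi}\ge1$ wherever $\psi\in[1/4,3/4]$.
\item The map $\chi$ is the identity on the ball of radius $3/2$, with $\norm\chi\le2$ and $\norm{D\chi}\le1$.
\item The function $\nu:\R\to[0,1]$ equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$.
\end{itemize}
Let $a_t(s)=\nu(s_t)\prod_{j<t}(1-\nu(s_j))$.
Given data $p_t\in\R^n$, $q_{t,u}\in\R^{n'}$ and $r_{t,k}\in\R$, and small constants $\alpha,\beta$, define
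\begin{align*}
\Phi_0&=\frac\alpha2\norm y^2+\frac12\sum_t\big(s_t^2+\alpha\beta\norm{z_t}^2\big),&
\Phi_q&=\alpha\beta\sum_ta_t(s)\sum_{u\in\mathcal U}\psi(y-u)\ip{q_{t,u}}{\chi(z_t)},\\
\Phi_p&=\alpha\sum_ta_t(s)\ip{p_t}{\chi(y)},&
\Phi_r&=\sum_t(3+\chi(s_t))\sum_{k\in\mathcal K}\psi(z_t-k)\,r_{t,k},
\end{align*}
and $\Phi=\Phi_0-\Phi_p-\Phi_q-\Phi_r$.

\begin{lemma}\label{lem:smooth}
Suppose that all data entries have norm at most one.
Then each of $\Phi_p/\alpha$, $\Phi_q/(\alpha\beta)$ and $\Phi_r$ is bounded by $CT$.
Its Hessian, and its partial gradient in any one of $y,z_t,s_t$, have norm at most $C$.
\end{lemma}
\begin{proof}
The bumps in each inner sum have disjoint supports.
This settles $\Phi_r$, which is separable in $t$.
The other two functions have the form $S=\sum_ta_t(s)c_t(y,z)$, where the $c_t$ and their first two derivatives are bounded.

Write $\nu_j=\nu(s_j)$.
Then $a_t$ is the probability that the first success among independent trials with probabilities $\nu_j$ occurs at $t$.
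Hence $\sum_ta_t\le1$, the function $S$ is multilinear in the $\nu_j$, and for $j<l$,
\[
|\partial_{\nu_j}S|\le C\prod_{i<j}(1-\nu_i),\qquad|\partial_{\nu_j}\partial_{\nu_l}S|\le C\prod_{i<l,\,i\ne j}(1-\nu_i).
\]
Since $\nu\ge0$ has bounded second derivative, $(\nu')^2\le C\nu$.
So $\norm{\nabla_sS}^2$ is at most $C$ times the probability of at least one success.
The squared Frobenius norm of the off-diagonal part of $\nabla_s^2S$ is at most $C$ times the probability of at least two successes.
The diagonal entries are bounded.
For mixed derivatives, apply the gradient bound to a directional derivative of the $c_t$.
\end{proof}

Draw all $u_t\in\mathcal U$ and $k_t\in\mathcal K$ independently and uniformly.
The \emph{clean data} are
\[
p_t=u_t,\qquad q_{t,u}=k_t\mathbf 1\{u=u_t\},\qquad r_{t,k}=\mathbf 1\{k=k_t\}.
\]

\begin{lemma}\label{lem:keys}
For clean data, small $\alpha,\beta$, and $\epsilon_0=\alpha\beta/100$, the bound $\norm{\nabla\Phi}\le\epsilon_0$ implies $\norm{z_t-k_t}\le1/4$ for all $t$.
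This remains true if every data entry is perturbed by at most a small constant.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:smooth}, we may assume that the data are clean and that every partial gradient has norm at most $2\epsilon_0$.
Put $m_t=\psi(z_t-k_t)$.

If $m_t\in[1/4,3/4]$, the $z_t$-gradient has norm at least $1-3\alpha\beta$, which is impossible.
The $s_t$-derivative is $s_t-\chi'(s_t)m_t+O(\alpha)$.
This forces $|s_t|\le3/2$, and then $|s_t-m_t|\le1/12$.
Therefore $\nu(s_t)=1$ if $m_t<1/4$, and $\nu(s_t)=0$ if $m_t>3/4$.

Suppose that $t$ is the first index with $m_t<1/4$.
Then $a_t=1$ and all other $a_j$ vanish.
The $y$-gradient is $\alpha(y-D\chi(y)^\top u_t)+O(\alpha\beta)$.
This forces $\norm y\le3/2$, and then $\norm{y-u_t}\le1/8$.
The $z_t$-gradient is now
\[
\alpha\beta\,(z_t-D\chi(z_t)^\top k_t)+\theta\,(z_t-k_t),
\]
where $\theta\ge0$, and $\theta=0$ if $\norm{z_t}>3/2$.
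This forces $\norm{z_t}\le3/2$, and then $\norm{z_t-k_t}\le1/8$.
So $m_t=1$, a contradiction.
\end{proof}

Form three groups of $m=\lfloor(M-1)/3\rfloor$ clients, excluding client 1.
They are responsible for $p$, $q$ and $r$ respectively.
Each member sees every entry of its part of the clean data plus independent noise.
The noise is $\frac{\sqrt m}{\lambda\sqrt n}Z$ for $p$ and $q$, and $\frac{\sqrt m}{\lambda\sqrt{n'}}Z$ for $r$.
Here $Z$ is standard Gaussian and $\lambda$ is a large constant.
We assume $m\ge200\lambda^2$.

A $p$-client holds $\Phi_0-\frac Mm\Phi_p$, evaluated with its own data, and similarly for $q$ and $r$.
The remaining clients hold $\Phi_0$.
The average objective is $\Phi$ with the averaged data.

By Gaussian tail bounds, with probability at least $0.99$ all averaged entries are within $3/\lambda$ of the clean ones, and all individual entries are $O(\sqrt M)$.
In that case Lemma~\ref{lem:keys} applies.
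By Lemma~\ref{lem:smooth}, the gap is $O(T)$, and each client's Hessian and gradient at zero are $O(\sqrt M)$.

Replace each function $f$ by $\sigma\ell^2f(\cdot/\ell)$, with $\sigma=c\bar\delta$ and $\ell=3\epsilon/(\sigma\epsilon_0)$.
Then Assumption~\ref{ass} holds with $L=\delta$, and the gap is at most $CT\epsilon^2/\bar\delta\le\Delta$.
By Markov's inequality, a protocol for (NC) yields a deterministic protocol that finds all keys $k_t$ with probability at least $0.85$.

\subsection{The Cost of One Key}
Let $\xi=(u_t,k_t)_{t\le T}$, and let $Z^{(t)}$ collect the noise in all clients' copies of $p_t$.
These variables are independent, so $\sum_tI(Z^{(t)};\Pi\mid\xi)\le B$.
It suffices to prove $I(Z^{(t)};\Pi\mid\xi)\ge cmn$ for each $t$.

Fix $t$, write $(u,k)=(u_t,k_t)$, and condition on the rest of $\xi$.
With probability at least $1/2$, the conditional success probability is at least $2/3$.
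Fix such a value.
The data with indices other than $t$ now act as private randomness.

For a node $\pi$, let $f_i^\pi$ be the probability that client $i$ sends its bits along $\pi$, as a function of its data with index $t$.
Let $P$ be the true law.
Let $P_0$ be the law in which the clean entries $q_{t,u}$ and $r_{t,k}$ are replaced by zero.
Under either law, the probability of reaching $\pi$ given $(u,k)$ is $\prod_i\E f_i^\pi$.
Let $\rho_i^\pi$ be the posterior of client $i$'s standard Gaussian noise with index $t$, given $(\pi,u,k)$, under $P_0$.
For $p$-clients it is the same under $P$.
For $q$- and $r$-clients it does not depend on $(u,k)$.

\paragraph{Step 1: the two laws are close until an address is examined}
Put $\bar n=n$ for $q$-clients and $\bar n=n'$ for $r$-clients.
An address in $\mathcal U$ or $\mathcal K$ is \emph{heavy} at $\pi$ if, for some such client, the marginal of $\rho_i^\pi$ on that entry is at total variation distance more than $e^{-\bar n/40}$ from $\gamma$.
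A node is \emph{rare} if $\E_{P_0}f_i^\pi<e^{-B-n}$ for some such client.

At a node that is not rare, $\KL(\rho_i^\pi\|\gamma)\le B+n$.
By Pinsker's inequality and superadditivity of relative entropy, each client then has at most $(B+n)e^{\bar n/20}$ heavy addresses.
Call an address \emph{listed} at $\pi$ if it is heavy at a child of $\pi$ that is not rare.
By the choice of $n'$, at most a fraction $e^{-\bar n/16}$ of the addresses are listed along any path.

Stop at the first node that is a leaf, is rare, or lists $u$ or $k$.
Suppose that the stopping node $\pi$ is not rare.
Then neither $u$ nor $k$ is heavy at $\pi$.

Restoring a clean entry shifts one client's noise by a vector of squared norm $\lambda^2\bar n/m\le\bar n/200$.
Let $\mathsf L$ be the likelihood ratio of this shift.
A Gaussian tail bound gives $\E_\gamma\min\{\mathsf L,e^{\bar n/80}\}\ge1-e^{-\bar n/100}$.
Since the address is not heavy, $\E_{\rho_i^\pi}\mathsf L\ge1-2e^{-\bar n/100}$.
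Multiplying over clients,
\begin{equation}\label{eq:compare}
P(\pi\mid u,k)\ge0.99\,P_0(\pi\mid u,k).
\end{equation}

\paragraph{Step 2: the protocol must list $u$}
Let $E$ be the event that $u$ is listed at the stopping node.
Under $P_0$, the key $k$ is independent of the full transcript, and rare nodes have total probability at most $2^{B+1}e^{-B-n}$.
So, with $P_0$-probability at least $0.99$, no node is rare and $k$ is neither listed nor output.

Suppose that $P_0(E)\le1/2$.
Then, with $P_0$-probability at least $0.49$, we stop at a leaf that is not rare and has the wrong output.
By~\eqref{eq:compare}, the protocol fails under $P$ with probability greater than $1/3$.
Hence $P_0(E)>1/2$.

\paragraph{Step 3: listing $u$ is expensive}
Let $\theta=100\lambda^2/m\le1/2$, and draw one common vector $w\sim\gamma$ in $\R^n$.
Obtain a law $P_1$ from $P_0$ by replacing each $p$-client's noise $Z_i$ with $\sqrt{1-\theta}Z_i+\sqrt\theta w$.
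Under $P_1$, the full transcript depends on $u$ only through $w+\sqrt n\,u/10$.
The density of this vector relative to $\gamma$ has second moment $e^{n/100}$.
By Cauchy--Schwarz,
\[
P_1(E)\le(e^{n/100}e^{-n/16})^{1/2}\le e^{-n/40}.
\]
Let $w$ be an independent variable under $P_0$, and let $\pi$ be the stopping node.
Data processing gives
\begin{equation}\label{eq:kl}
\E_{P_0}\log\frac{P_0(\pi\mid u,k)}{P_1(\pi\mid u,k,w)}\ge\frac n{80}-\log2 .
\end{equation}

Borell's reverse hypercontractive inequality~\cite{borell} states that, for $f\ge0$,
\[
\E_w\log\E_Zf(\sqrt{1-\theta}Z+\sqrt\theta w)\ge\frac1{1-\theta}\log\E f^{1-\theta}.
\]
By Jensen's inequality, the right side is at least $\log\E f-\frac\theta{1-\theta}\KL(\rho\|\gamma)$, where $\rho\propto f\gamma$.
Apply this to each $p$-client.
The left side of~\eqref{eq:kl} is then at most $2\theta\,\E_{P_0}J(\pi)$, where
\[
J(\pi)=\sum_{p\text{-clients }i}\KL(\rho_i^\pi\|\gamma).
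\]
Thus $\E_{P_0}J(\pi)\ge cmn$.

Since $J(\pi)\le\log(1/P_0(\pi\mid u,k))$, rare nodes contribute at most one to this expectation.
By~\eqref{eq:compare}, $\E_PJ(\pi)\ge cmn$ as well.
Along the protocol, $J$ is a submartingale under $P$.
Its final expectation is $I(Z^{(t)};\Pi\mid u,k)$.
This proves the claim, and so $B\ge cmnT$. \qed

\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}
Round each upload without bias, with mean squared error at most $\xi^2$.
Here $\xi$ is a sufficiently small inverse polynomial in the parameters.
Each $\nabla h_i$ is $2\delta$-Lipschitz.
The function $\phi=\delta\norm\cdot^2-h$ is $\delta$-strongly convex and $3\delta$-smooth.
Let $D_\phi$ be its Bregman divergence, and let $\zeta_k=g_k-\nabla h(y_k)$.
Step~\eqref{eq:step} minimizes
\[
F(y)+\ip{\zeta_k}y+D_\phi(y,y_k)+\tfrac\lambda2\norm{y-w}^2 .
\]

\paragraph{Task (NC)}
Let $v_k=y_{k+1}-y_k$.
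Optimality gives
\[
F(y_{k+1})\le F(y_k)-\frac\delta4\norm{v_k}^2+\frac{\norm{\zeta_k}^2}\delta,\qquad\norm{\nabla F(y_{k+1})}\le\norm{\zeta_k}+3\delta\norm{v_k}.
\]
Within an epoch, $\zeta_k$ is a martingale, so $\sum_{k<K}\E\norm{\zeta_k}^2\le\frac{\delta^2}8\sum_{k<K}\E\norm{v_k}^2+K^2\xi^2$.
Run $J$ consecutive epochs and return a uniformly random iterate.
Its expected squared gradient norm is $O(\delta\Delta/(JK)+K\xi^2)$.
So $J=O(1+T_*)$ epochs suffice.

\paragraph{Tasks (C) and (SC)}
For any $u$ fixed at the start of an epoch, the three-point inequality gives
\begin{align*}
F(y_{k+1})-F(u)\le{}&\lambda\ip{w-y_{k+1}}{w-u}-\lambda\norm{y_{k+1}-w}^2+D_\phi(u,y_k)-D_\phi(u,y_{k+1})\\
&+\ip{\zeta_k}{u-y_{k+1}}-D_\phi(y_{k+1},y_k).
\end{align*}
The vector $\zeta_0$ is centered.
The vector $\zeta_k-\zeta_0$ is conditionally centered, with variance at most $\delta^2\norm{y_k-w}^2/(8K)+\xi^2$.
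So the second line has expectation at most
\[
\frac\lambda4\E\norm{y_{k+1}-w}^2+\frac\lambda4\E\norm{y_k-w}^2+\frac{2\xi^2}\lambda .
\]
Average over $k$, and use $D_\phi(u,w)-D_\phi(u,y_K)=\ip{\nabla\phi(w)-\nabla\phi(y_K)}{w-u}-D_\phi(w,y_K)$.
Define
\begin{gather*}
\bar y=\frac1K\sum_{k=1}^Ky_k,\qquad R=\frac1K\sum_{k=1}^K\norm{y_k-w}^2+\norm{y_K-w}^2,\\
v=\lambda(w-\bar y)+2\lambda(w-y_K)+\frac{g_K-g_0}K .
\end{gather*}
We obtain
\[
\E F(\bar y)-F(u)\le\E\ip v{w-u}-\frac\lambda2\E R+\frac{2\xi^2}\lambda,\qquad\E\norm v^2\le C(\lambda^2\E R+\xi^2).
\]

Let $a_j=cj/\lambda$, $S_j=a_1+\dots+a_j$ and $x_0=z_0=0$.
Run epoch $j$ from $w=(S_{j-1}x_{j-1}+a_jz_{j-1})/S_j$, and set $x_j=\bar y$ and $z_j=z_{j-1}-a_jv$.
Take $u=(S_{j-1}x_{j-1}+a_jw^*)/S_j$.
Then the potential
\[
S_j(F(x_j)-F(w^*))+\tfrac12\norm{z_j-w^*}^2
\]
changes in expectation by at most $S_j(C\xi^2/\lambda-\lambda\E R/4)$.
Hence $\E F(x_J)-F(w^*)=O(\lambda D^2/J^2+J\xi^2/\lambda)$.
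So $O(1+T_*)$ epochs solve (C).
Restarting $O(1+\log(1/\epsilon))$ times solves (SC).

\paragraph{Bit count}
Each epoch contacts $O(M)$ clients.
The inequalities above bound the second moments of all iterates by a polynomial in the parameters.
Abort and return zero if an iterate leaves a ball of sufficiently large polynomial radius.
By Markov's inequality, this changes the expected error negligibly.
Inside the ball, every rounded gradient takes $\tilde O(d)$ bits. \qed

\section{Limitations}
The lower bounds require the stated conditions on $d$, $M$ and $T_*$, and we have not optimized the exponent in the dimension requirement.
The upper and lower bounds differ by the logarithmic number of bits used per coordinate.
In Theorem~\ref{thm:convex} the average is convex but individual clients are not; assuming convex clients defines a smaller class, which we do not characterize.
We also do not treat classes with decaying curvature, where coordinate-wise adaptivity may help.
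\end{document}
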